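\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\hc}{\hat{c}}

\begin{document}
\title{A Short Analysis of Online Auctions for Time-Sensitive-Valued Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
A single data product is sold online to $n$ buyers who arrive in uniformly
random order. Their valuations are scaled by a known non-increasing discount
function. Xue and Li group the arrival times into discount classes and show
that a randomized observe-then-select mechanism $\M_R$ is truthful and
$\Theta(\log^2 n)$-competitive with the offline Vickrey revenue. They assume
that the first $\Theta(\log n)$ classes have comparable sizes and at least two
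buyers each, and that the two largest valuations are within a polynomial
factor. We give a short proof of this theorem. We set aside the
highest-valued buyer of these classes, and then bound both the benchmark and
the mechanism by expected maxima of the remaining valuations. The same two
estimates give the ratio $\Theta(\log n)$ of the mechanism $\M_1$ under these
assumptions, and the ratio $\Theta(n\log n)$ of the mechanism $\M'_W$ assuming
only two buyers in the first class. We analyze the versions that compare
undiscounted valuations, and we use Xue and Li's notion of truthfulness, which
does not cover delays by losing buyers. We show that a losing buyer can gain by
delaying in $\M_R$, and we give an $O(\log^2 n)$-competitive mechanism, under
the same assumptions, in which no buyer gains in expectation. We also shorten
the proof of the lower bound $\Omega(\log n/\log\log n)$ for individually
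rational mechanisms and worst-case non-increasing discounts.
\end{abstract}}
\maketitle

\section{Introduction}

Exclusive rights to a dataset can be sold only once, and they often lose value
while the seller waits. Xue and Li~\cite{XL} model such a sale as an online
auction. Buyers come in random order and must be answered immediately. A buyer
with initial valuation $v$ values the data at $v\,d(t)$ at time $t$. The
seller's expected revenue is compared with that of the offline Vickrey
auction~\cite{V}.

Their mechanism $\M_R$ divides time into classes in which $d$ varies by at most
a constant factor $B$. It picks one of the first $\hc=\Theta(\log n)$ classes
at random, observes half of its buyers, and uses them to set a price for the
other half. The main theorem of~\cite{XL} (Theorems 15, 21 and 22 there) is the
following. Suppose that $d$ is non-increasing, that the first $\hc$ classes
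have at least two buyers each and sizes within a factor $\eta$, and that the
two largest valuations are within a factor $n^k$ for a constant $k$. Then
$\M_R$ is truthful and $O(\eta\log^2 n)$-competitive, and the order $\log^2 n$
is attained.

The difficulty is that the two highest bids may fall in different classes,
while the mechanism earns its revenue inside one class. The proof in~\cite{XL}
splits the arrival orders into five families according to where these two bids
fall, and separates large valuations from small ones. It then builds several
maps between the families and bounds their multiplicities.

In this work we never locate the two highest bids. We set aside one buyer, the
\emph{leader}, who has the highest valuation in the first $\hc$ classes, and
make two observations.
\begin{itemize}
\item \textbf{The benchmark does not need the leader.} The second-highest bid
is at most the highest bid of the other buyers (Lemma~\ref{lem:opt}).
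\item \textbf{The leader guarantees a sale.} He can afford every price that is
set inside these classes, and his position is independent of the relative order
of the others (Lemma~\ref{lem:rev}).
\end{itemize}
Both revenues are thus bounded in terms of the same expected maxima, and the
competitive ratio follows from one chain of inequalities. The main theorem is
Theorems~\ref{thm:truth}, \ref{thm:main} and~\ref{thm:tight} below. The two
lemmas also give the ratios of the mechanisms $\M_1$ and $\M'_W$ of~\cite{XL}.

Two points of interpretation matter. First, the text and the pseudocode
of~\cite{XL} use different thresholds. We follow the text, since the theorem
fails for the pseudocode (Section~\ref{sec:mech}). Second, truthfulness
in~\cite{XL} leaves out delays by losing buyers. We prove it in that sense. If
such delays are included, the claim is false for $\M_R$. We give another
mechanism that has the stronger property in expectation, with the same
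$O(\eta\log^2 n)$ guarantee under the same assumptions.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model}
fixes the model. Section~\ref{sec:lower} proves the general lower bound, which
is not used later. Section~\ref{sec:design} proves the main theorem and its
companions, and Section~\ref{sec:end} concludes.

\section{Related Work}\label{sec:related}

Without discounts, Hajiaghayi, Kleinberg and Parkes~\cite{HKP} obtain a
constant fraction of the Vickrey revenue by observing half of the buyers and
posting their highest bid as a price. Babaioff \emph{et al.}~\cite{BDGIT} study
the discounted secretary problem, whose objective is the discounted value of
the selected element. They use discount classes to obtain an $O(\log n)$ ratio,
and they prove a lower bound $\Omega(\log n/\log\log n)$. Xue and Li~\cite{XL}
combine these ideas for revenue. The mechanisms $\M_R$, $\M_1$ and $\M'_W$,
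their competitive ratios, and the estimate that discards the late classes are
theirs. We know of no other proof of their main theorem.

Our tools are standard. Removing one element of a random permutation and
reinserting it is a familiar device, for example in online
matching~\cite{BM}. Kim and Perchet~\cite{KP} compare discounted with
undiscounted expected maxima for i.i.d.\ rewards and the prophet benchmark. Our
contribution is to delete the leader, which turns a second-price benchmark into
a maximum.

Buchbinder, Jain and Singh~\cite{BJS} address the incentive to delay by giving
every position the same probability of selection. Chakraborty and
Gupta~\cite{CG} extend this to matching, and point out that it does not cover
agents who know their own rank. The mechanism in Section~\ref{sec:losers}
borrows from~\cite{BJS} the idea of accepting a best-so-far buyer only with
some probability.

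\section{Trading Model and Problem Definition}\label{sec:model}

\subsection{Trading Model}

There are $n\ge2$ buyers, with initial valuations $v_1\ge\dots\ge v_n\ge0$ and
$v_2>0$. They are assigned in uniformly random order to \emph{slots}
$1,\dots,n$ at fixed times $t_1<\dots<t_n$. The discount function $d$ is
non-increasing with values in $(0,1]$, and we write $d_j=d(t_j)$. The seller
knows $d$ and the times. A truthful buyer with valuation $v$ bids $v\,d_j$ in
slot $j$. A buyer who wins at time $t$ and pays $p$ has utility $v\,d(t)-p$,
and all others have utility $0$.

Let $\OPT$ be the expected second-highest bid, which is the Vickrey revenue.
Let $E[\M]$ be the expected revenue of a mechanism $\M$, over the order and its
coins. Its \emph{competitive ratio} is $\OPT/E[\M]$. All revenues are computed
for truthful buyers.

\subsection{Concepts of Truthfulness}

A buyer may misreport and may arrive late, but cannot arrive early. If a delay
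makes two arrivals coincide, they are served in a fixed order.

\begin{definition}[{\cite[Section 3.3]{XL}}]\label{def:truth}
A mechanism is \emph{truthful} if the following hold, whatever the other
buyers do.
\begin{enumerate}
\item \emph{Individual rationality (IR):} a winner pays at most his bid.
\item \emph{Value-truthfulness:} no buyer gains by changing only his bid.
\item \emph{Semi-time-truthfulness:} a buyer who wins by bidding truthfully on
time does not gain by arriving later, with any bid.
\end{enumerate}
\end{definition}

The exclusion of losing buyers in 3) is stated in~\cite{XL} just after the
definition. We verify all three properties for every outcome of the coins.

\begin{definition}\label{def:full}
An IR mechanism is \emph{fully truthful} if every buyer maximizes his expected
utility, over the mechanism's coins, by bidding truthfully on time, whatever
the other buyers do.
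\end{definition}

\section{Lower Bound of Competitive Ratios}\label{sec:lower}

The following is Theorem 11 of~\cite{XL}. Up to constants, the instances and
their indistinguishability come from~\cite{BDGIT,XL}. We replace the induction
over instances by a comparison with the last one.

\begin{theorem}
For every large $n$ there is a non-increasing discount function on which every
randomized online IR mechanism has competitive ratio
$\Omega(\log n/\log\log n)$ for some valuations.
\end{theorem}

\begin{proof}
Let $L\ge2$ be the largest integer with $L^{2L}\le n$, so that
$L=\Theta(\log n/\log\log n)$. For $1\le s\le L$ put $N_s=L^{2s}$ and
$a_s=\lceil4n/N_s\rceil\le5n/N_s$, and put $N_0=0$. Block $s$ consists of the
slots in $(N_{s-1},N_s]$ and has discount $L^{-s}$. Slots after $N_L$ have
discount $L^{-L-1}$. In instance $I_s$, buyer $i$ has valuation $n^b$ for the
largest $b\le s$ with $i\le a_b$, and valuation $0$ if $i>a_1$. Call buyers
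$1,\dots,a_s$ the \emph{top} buyers of $I_s$, and let $u_s=n^sL^{-s}$.

The number of top buyers in the first $N_s$ slots is hypergeometric, with mean
$\nu\ge4$ and variance at most $\nu$. By Chebyshev's inequality it is below $2$
with probability at most $\nu/(\nu-1)^2<1/2$. So $\OPT\ge u_s/2$ on $I_s$.

Given a mechanism, choose a block $s$ in which it sells with probability at
most $1/L$ on $I_L$. Run $I_s$ and $I_L$ with the same order and coins. The
runs agree through slot $N_s$ unless $s<L$ and one of the buyers
$1,\dots,a_{s+1}$ has arrived by then, which has probability at most $5/L^2$.
By IR, the revenue on $I_s$ is bounded as follows.
\begin{itemize}
\item Sales in block $s$ contribute at most $(1/L+5/L^2)u_s$.
\item A sale after block $s$, or to a buyer who is not top, has price at most
$\max\{u_s/L,\,n^{s-1}\}=u_s/L$.
\item Block $b<s$ contains a top buyer with probability at most $5L^{2(b-s)}$,
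and he bids $L^{s-b}u_s$. Such sales contribute at most $5u_s/(L-1)$ in total.
\end{itemize}
Hence the expected revenue on $I_s$ is $O(u_s/L)$.
\end{proof}

\section{Online Truthful Mechanism Design}\label{sec:design}

\subsection{Random-Selection Mechanism}\label{sec:mech}

Fix a constant $B>1$. \emph{Class} $c\ge1$ is the time interval on which
$B^{-c}<d(t)\le B^{1-c}$. Let $n_c$ be its number of slots, and let
$x_c=\lfloor n_c/2\rfloor$.

Assume that $v_1/v_2\le n^k$ for a constant $k>0$. The first $\hc$ classes are
\emph{reserved}, where $\hc$ is an integer, fixed before the auction, such that
\begin{equation}\label{eq:hc}
B^{-\hc}v_1\le\frac{v_2}{Bn^4}\qquad\text{and}\qquad \hc=O(\log n).
\end{equation}
The value $4\log_Bn+3+\log_B(v_1/v_2)$ of~\cite{XL} satisfies \eqref{eq:hc},
rounded either way. So does $\lceil(k+4)\log_Bn\rceil+3$, which requires
knowing only $k$.

\textbf{Observe-then-Select $\M_O$ on class $c$.}
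\begin{itemize}
\item \emph{Observation phase.} Each of the first $x_c$ arrivals of the class
receives the item for free with probability $1/(x_c+1)$, if it is still
available. Let $P$ be the largest initial valuation they report, that is, the
largest bid divided by its discount.
\item \emph{Decision phase.} Each later arrival of the class, at time $t$,
faces the price $P\,d(t)$. The first one who bids at least his price wins and
pays it.
\end{itemize}

\textbf{Randomized-Select Mechanism $\M_R$.} Run $\M_O$ on a uniformly random
reserved class. If the item is unsold after all reserved classes, a \emph{final
phase} sells it to the first buyer who bids at least the highest earlier bid,
at that price.

The threshold $P\,d(t)$ is the one described in Section 5.1 of~\cite{XL} and
analyzed in its Claim 3. Algorithm 2 there uses the highest observed bid
instead. That version earns nothing when all valuations are equal and $d$ is
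strictly decreasing, so it has no finite ratio. Ties are accepted, as in that
algorithm.

\subsection{Analysis of the Mechanism $\M_R$}

\subsubsection{Truthfulness}

\begin{theorem}\label{thm:truth}
For every non-increasing $d$, the mechanism $\M_R$ is truthful in the sense of
Definition~\ref{def:truth}. So is $\M_O$ on any class fixed in advance.
\end{theorem}

\begin{proof}
Fix the coins. A buyer faces at most one price, which does not depend on his
bid, and he wins exactly when he bids at least that price. This gives IR and
value-truthfulness.

Suppose that a buyer with valuation $v$ wins at time $t$, and consider a delay
to $t'>t$. The delay changes nothing that happened before his original turn. If
he won in the observation phase, he already has the largest possible utility
$v\,d(t)$. If he won in the final phase, waiting cannot lower the price or
raise his value. If he won in the decision phase, then $P\le v$ is already
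fixed, and any price at time $t'$ is at least $P\,d(t')$. (In the final phase,
the price is at least the bid that set $P$.) So he obtains at most
$(v-P)d(t')\le(v-P)d(t)$.
\end{proof}

The condition on buyer density in~\cite[Theorem 15]{XL} is not needed.

\subsubsection{Competitive Ratio}

Assume $n_1\ge2$. Consider the first $h$ classes, which consist of the first
$m=n_1+\dots+n_h$ slots. We take $h=\hc$ everywhere except in
Theorem~\ref{thm:weight}. The \emph{leader} is the buyer with the highest
valuation in these slots, with ties broken by a fixed ranking of the buyers.
Let $J$ be his slot, and let $W_1,\dots,W_{m-1}$ be the valuations of the other
$m-1$ buyers in order of arrival. Define the non-decreasing function
\[
\mu(x)=E\big[\max\{W_1,\dots,W_x\}\big],\qquad 1\le x\le m-1 .
\]
Given the set of these $m$ buyers, their order can be generated by shuffling
the non-leaders and inserting the leader at an independent uniform position. So
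$J$ is uniform on $\{1,\dots,m\}$ and independent of the exchangeable sequence
$W$. In particular:
\begin{quote}
$(\ast)$ Given $J$, the highest valuation in any $x$ specified slots of
$\{1,\dots,m\}\setminus\{J\}$ has expectation $\mu(x)$.
\end{quote}

\begin{lemma}\label{lem:opt}
If $h=\hc$ or $m=n$, then for all integers $y_1,\dots,y_h\in[1,m-1]$,
\[
\OPT\le\frac43\sum_{c=1}^{h}B^{1-c}
\Big\lceil\frac{n_c}{y_c}\Big\rceil\mu(y_c).
\]
\end{lemma}

\begin{proof}
The second-highest bid is at most the highest bid of a buyer other than the
leader. Given $J$, split the non-leader slots of class $c$ into at most
$\lceil n_c/y_c\rceil$ groups of size at most $y_c$. By $(\ast)$, the highest
bid of a group has expectation at most $B^{1-c}\mu(y_c)$. We bound the maximum
over all groups by their sum.

It remains to show that any bid after slot $m$ is at most $\OPT/4$. By
\eqref{eq:hc} it is at most $v_2/(Bn^4)$. Buyers 1 and 2 occupy slots 1 and 2
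with probability at least $1/n^2$, so $\OPT\ge v_2/(Bn^2)$. Finally, $n^2\ge4$.
\end{proof}

\begin{lemma}\label{lem:rev}
If $c\le h$ and $n_c\ge2$, the expected revenue $R_c$ of $\M_O$ on class $c$
satisfies
\[
R_c\ge\frac{n_c}{2em}\,B^{-c}\mu(x_c).
\]
\end{lemma}

\begin{proof}
With probability $(n_c-x_c)/m\ge n_c/(2m)$, the leader is in the decision phase
of class $c$. Given this, $P$ has expectation $\mu(x_c)$ by $(\ast)$.
Independently, the item is not given away with probability
$(1+1/x_c)^{-x_c}\ge1/e$. The leader's valuation is at least $P$, so the item
is then sold, to him or to an earlier buyer, for at least $B^{-c}P$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that $v_1/v_2\le n^k$, and that $n_c\ge2$ and $n_{c'}\le\eta n_c$ for
all $c,c'\le\hc$. Then $\OPT\le8eB\eta\hc^{\,2}E[\M_R]$. In particular, $\M_R$
is $O(\eta\log^2n)$-competitive.
\end{theorem}

\begin{proof}
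We have $\lceil n_c/x_c\rceil\le3$ and $m/n_c\le\eta\hc$, and also
$\sum_{c\le\hc}R_c\le\hc\,E[\M_R]$. Lemma~\ref{lem:opt} with $y_c=x_c$,
followed by Lemma~\ref{lem:rev}, gives
\begin{align}
\OPT&\le4B\sum_{c\le\hc}B^{-c}\mu(x_c)\label{eq:opt}\\
&\le8eB\sum_{c\le\hc}\frac{m}{n_c}R_c
\le8eB\eta\hc^{\,2}E[\M_R].\notag
\end{align}
\end{proof}

For tightness we use, as in~\cite{XL}, two buyers per class and only two
positive valuations.

\begin{theorem}\label{thm:tight}
For fixed $B>1$ and $k>0$ and all large $n$, some instance satisfies the
hypotheses of Theorem~\ref{thm:main} with $\eta=1$ and gives $\M_R$ the ratio
$\Omega(\log^2n)$.
\end{theorem}

\begin{proof}
Take $t_j=j-\frac12$ and $d(t)=B^{-t/2}$. Then class $c$ is the interval
$[2c-2,2c)$, and each reserved class has two slots. Let $v_1=n^k$ and $v_2=1$,
and let all other valuations be $0$. If buyer 2 is in slot 1 and buyer 1 is in
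one of the next $\lfloor2k\log_Bn\rfloor$ slots, the second-highest bid is
$B^{-1/4}$. So $\OPT=\Omega(n^{-2}\log n)$.

On class $c$, the mechanism $\M_O$ earns revenue only if buyers 2 and 1 fill
its two slots in that order. So $R_c\le B^{1-c}/(n(n-1))$. By \eqref{eq:hc},
the final phase earns at most $n^{-4}$, and $\hc\ge4\log_Bn$. Hence
$E[\M_R]\le\hc^{-1}\sum_cR_c+n^{-4}=O(1/(n^2\log n))$.
\end{proof}

This completes the proof of the main theorem.

\subsection{Fixed and Most-Weighted Selection Mechanisms}

The mechanism $\M_1$ runs $\M_O$ on class 1. The mechanism $\M'_W$ runs $\M_O$
on a class $c^*$ of largest weight $w_c=n_c/B^c$. Both are truthful by
Theorem~\ref{thm:truth}. The next two results are Theorems 23 and 35
of~\cite{XL}.

\begin{theorem}
Suppose that $v_1/v_2\le n^k$, that $n_1\ge2$, and that $n_c\le\eta n_1$ for
all $c\le\hc$. Then $\M_1$ is $O(\eta^2\log n)$-competitive. The ratio is
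$\Omega(\log n)$ on an instance with $\eta=1$.
\end{theorem}

\begin{proof}
Take every $y_c=x_1$ in Lemma~\ref{lem:opt}. Since
$\lceil n_c/x_1\rceil\le\lceil3\eta\rceil\le4\eta$, the sum is geometric and
$\OPT=O(\eta\,\mu(x_1))$. Since $m\le\eta\hc\,n_1$, Lemma~\ref{lem:rev} gives
$R_1\ge\mu(x_1)/(2eB\eta\hc)$. On the instance of Theorem~\ref{thm:tight}, we
have $R_1=O(n^{-2})$ and $\OPT=\Omega(n^{-2}\log n)$.
\end{proof}

\begin{theorem}\label{thm:weight}
If $n_1\ge2$, then $\M'_W$ is $O(n\log n)$-competitive for arbitrary
valuations. This order is attained for infinitely many $n$.
\end{theorem}

\begin{proof}
Let $h$ be the last non-empty class, so that $m=n$. Put $w=w_{c^*}\ge2/B$,
$x=x_{c^*}$ and $\ell=\lceil\log_Bn\rceil$. Note that $n_{c^*}=wB^{c^*}\ge2$.
The classes after $\ell$ have total weight at most $nB^{-\ell-1}\le w$, so
$\sum_cw_c\le(\ell+1)w$. Take every $y_c=x$ and use
$\lceil n_c/x\rceil\le n_c$. The two lemmas give
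\[
\OPT\le\tfrac43B(\ell+1)\,w\,\mu(x)\le\tfrac83eB(\ell+1)\,n\,R_{c^*}.
\]

For tightness, take $h$ classes with $n_1=3$ and $n_c=\lfloor2B^{c-1}\rfloor$
for $c\ge2$. Then $h=\Theta(\log n)$, $c^*=1$, and every $w_c\ge1/B$. Let
$v_1=B^h$ and $v_2=1$, and let all other valuations be $0$. Buyer 2 always has
the second-highest bid, so $\OPT=\frac1n\sum_jd_j\ge h/(Bn)$. On the other hand,
$R_1\le6/(n(n-1))$.
\end{proof}

\subsection{Discussion on Delays by Losing Buyers}\label{sec:losers}

The mechanism $\M_R$ is not fully truthful. Take the times and discounts of
Theorem~\ref{thm:tight}, which have constant buyer density. Consider a buyer in
slot 2 whose valuation is positive but lower than all the others. On time, he
has utility $0$. If he arrives at time $2$, he is the first buyer of class 2,
and he receives the item for free with probability $1/(2\hc)$.

The following mechanism removes this incentive. Let
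$H_n=1+\frac12+\dots+\frac1n$ and $a=1/(2H_n)$.

\textbf{Record-Select Mechanism $\M_S$.} Rank the buyers by reported initial
valuation, breaking ties by independent uniform tags in $[0,1]$. A buyer is a
\emph{record} if he outranks all earlier buyers. While the item is unsold, each
record wins independently with probability $a$. A winner at time $t$ pays
$P(t)d(t)$, where $P(t)$ is the highest earlier reported initial valuation, or
$0$ if there is none.

\begin{theorem}
For every non-increasing $d$, the mechanism $\M_S$ is fully truthful. Under the
hypotheses of Theorem~\ref{thm:main}, $\OPT\le32B\eta\hc H_n\,E[\M_S]$, so
$\M_S$ is $O(\eta\log^2n)$-competitive.
\end{theorem}

\begin{proof}
A record bids at least his price, so IR holds. Fix the other buyers' actions,
and let $q(t)$ be the probability that the item is still unsold for a buyer who
arrives at time $t$. If his valuation is $v$, his expected utility is at most
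\[
a\,q(t)\,d(t)\,\max\{v-P(t),0\},
\]
with equality for the truthful bid. Every factor is non-negative and
non-increasing in $t$. So bidding truthfully on time is optimal.

For the revenue, draw the tags in advance and use them to break ties in the
definition of the leader. This does not affect $\mu$. Condition on the tags, on
$J=j\ge2$, and on the set of buyers before the leader. These buyers come in
uniformly random order, so the $i$-th is a record with probability $1/i$. The
item is therefore sold before slot $j$ with probability at most $aH_n=1/2$. The
leader is a record, and his price is $d_j\max\{W_1,\dots,W_{j-1}\}$. Hence
\[
E[\M_S]\ge\frac{a}{2m}\sum_{j=2}^md_j\,\mu(j-1)
\ge\frac{a}{4m}\sum_{c\le\hc}n_cB^{-c}\mu(x_c),
\]
where the last step keeps only the last $n_c-x_c$ slots of each class. The
bound now follows from $n_c/m\ge1/(\eta\hc)$ and~\eqref{eq:opt}.
\end{proof}

\section{Discussion and Conclusion}\label{sec:end}

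We derived the competitive ratios of $\M_R$, $\M_1$ and $\M'_W$ from two
estimates about one distinguished buyer. The proof also explains the two
logarithms in the ratio of $\M_R$. One is lost in choosing a reserved class,
and the other in requiring the leader to arrive in that class. The mechanism
$\M_1$ avoids the first loss because the discounts of the classes form a
geometric series.

Under the hypotheses of Theorem~\ref{thm:main} with constant $\eta$, the
mechanism $\M_1$ has ratio $O(\log n)$, while our bound for the fully truthful
$\M_S$ is $O(\log^2n)$. We do not know whether a fully truthful mechanism can
achieve $O(\log n)$ there.

\end{document}
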